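\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,mathrsfs,hyperref}

\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqdef}{\stackrel{\scriptscriptstyle\rm def}{=}}

\newtheorem{mtheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal rates for random projections]{Optimal rates for random projections onto convex sets driven by $t$-wise independent stationary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the speed of the randomized projection algorithm for linearly regular stochastic convex feasibility problems in $\R^k$, $k\ge2$. Under white noise the convergence is geometric, and Matias and Machado proved that convergence persists under every ergodic stationary noise. We show that the geometric rate does not persist. If the ergodic stationary noise is $t$-wise independent, $t\geq2$, the error after $n$ steps is $O(n^{-2\lfloor t/2\rfloor/(k-1)})$ in probability, and for the unrelaxed algorithm no smaller order is valid for all such problems. Our examples have a mixing noise and the unit ball as solution set. They are slow with positive probability, although white noise with the same distribution solves them exactly in at most four steps on average. Under ergodicity alone there is no rate, even in the plane.
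\end{abstract}

\maketitle

\section{Introduction}
\label{sc:intro}

Let $\{C_i,i\in I\}$ be closed convex subsets of $\R^k$, indexed by a probability space $(I,\mathscr I,\nu)$. The \emph{stochastic convex feasibility} problem \cite{Butnariu} asks for a point of
$$
C\eqdef\{x\in\R^k\colon x\in C_i\text{ for $\nu$-almost every }i\}.
$$
The \emph{randomized projection algorithm} looks for such a point through the iteration
\begin{equation}
\label{eq:alg}
X_{n+1}=X_n+\alpha\,(P_{C_{\xi_n}}(X_n)-X_n),\qquad X_0=x_0,
\end{equation}
where $\alpha\in(0,2)$ and the \emph{noise} $(\xi_n)$ is a sequence of random variables with distribution $\nu$.

For \emph{white} noise, that is, for independent $\xi_n$, the speed of \eqref{eq:alg} is governed by the \emph{linear regularity} condition
\begin{equation}
\label{eq:reg}
d(x,C)^2\le\kappa\int d(x,C_i)^2\,d\nu(i)\qquad\text{for every }x\in\R^k.
\end{equation}
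It gives
\begin{equation}
\label{eq:white}
\E\, d(X_n,C)^2\le\Big(1-\frac{\alpha(2-\alpha)}{\kappa}\Big)^n d(x_0,C)^2,
\end{equation}
see \cite{Nedic,Necoara}, and \cite{Strohmer} for hyperplanes. Hermer, Luke and Sturm \cite{Russell} showed that a condition of this kind is also necessary for a geometric decrease in expectation. They proved as well, with no regularity assumption, that random iterations of paracontractions driven by white noise converge almost surely.

Matias and Machado \cite{MM} extended this last theorem to every ergodic stationary noise. In particular, \eqref{eq:alg} converges almost surely to a point of $C$ whenever $C\neq\emptyset$. Their proof rests on Poincar\'e recurrence and gives no rate. One may hope that the geometric rate extends too, at least almost surely, and for a finite family it does (Remark \ref{rm:finite}).

In this paper we show that for infinite families it does not, even when any $t$ terms of the noise are independent, with $t$ as large as we wish. We also find the rate that replaces it. For ergodic stationary $t$-wise independent noise, \eqref{eq:reg} implies that $d(X_n,C)$ is $O(n^{-\gamma})$ in probability, where
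\begin{equation}
\label{eq:gamma}
\gamma\eqdef\frac{2q}{k-1},\qquad q\eqdef\Big\lfloor\frac t2\Big\rfloor,\qquad k,t\geq 2,
\end{equation}
and for $\alpha=1$ no sequence that is $o(n^{-\gamma})$ can take the place of $n^{-\gamma}$. See Theorems \ref{th:lower} and \ref{th:upper}. If only ergodicity is assumed, the convergence can be arbitrarily slow, see Theorem \ref{th:norate}.

Limited independence has been studied for random walks \cite{BKR}, for Boolean functions and percolation \cite{BGP}, and for spectral sparsification \cite{DMVZ}. Rates for stochastic algorithms with dependent data usually assume mixing in total variation, as in \cite{Duchi}. That assumption does preserve a geometric rate (Section \ref{sbs:markov}). We know of no earlier example in which \eqref{eq:reg} holds and an ergodic stationary noise fails to give an almost sure geometric rate.

Let us explain where $\gamma$ comes from. The points at distance $h$ from a ball lie in about $h^{-(k-1)/2}$ caps, which convex sets can keep or cut off independently of each other. By \eqref{eq:reg}, a given cap is cut off at each step with a definite probability. Under $t$-wise independence it can still be spared $n$ times in a row with probability of order $n^{-q}$. Hence some cap can survive for $n$ steps as soon as $h^{-(k-1)/2}\gg n^q$.

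To turn this into an example, a fixed initial point must find the surviving caps, at infinitely many scales and before they are revealed. We hide their location in a sum of $t+1$ uniform variables, as in additive secret sharing, and let the first projections compute this sum. The use of many randomly removed caps recalls Feldman's lower bound for empirical risk minimization \cite{Feldman}. The mechanism behind Theorem \ref{th:norate} is related to the failure of uniform ergodic theorems, see Nobel \cite{Nobel}.

For the upper bound we cover by caps as in Dudley's approximation of convex sets by polytopes \cite{Dudley}. Convexity lets us attach a bounded number of test events to each cap, although a cap may be much wider than it is high. When $C$ has empty interior the iterates can also turn around $C$, and we use ergodicity to control this motion.

\subsection*{Organization of the paper}
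Section \ref{sc:main} contains the definitions and the three main theorems. In Section \ref{sc:app} we discuss the randomized proximal point algorithm and the Markovian case. All proofs are given in Section \ref{sc:proofs}.

\section{Main results}
\label{sc:main}

\subsection{Noise with limited independence}
Throughout, $(i,x)\mapsto P_{C_i}(x)$ is measurable and $C$ is non-empty. The set $C$ is closed and convex. By separability, $C\subset C_i$ for almost every $i$, and we discard the remaining indices. We call the problem \emph{$\kappa$-regular} if \eqref{eq:reg} holds, where $\kappa\geq1$.

The noise is \emph{$t$-wise independent} if any $t$ of its terms with distinct indices are independent. It is a \emph{factor of white noise} if $\xi_n=F((U_{n+m})_{m\in\Z})$ for a measurable map $F$ and an i.i.d. sequence $(U_m)$. A factor of white noise is stationary and mixing in the sense of ergodic theory, and hence ergodic. The numbers $q$ and $\gamma$ are always those of \eqref{eq:gamma}.

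\begin{mtheorem}
\label{th:lower}
Let $k,t\ge2$ and $\alpha=1$, and let $(\varepsilon_n)$ be positive numbers tending to $0$. For each of the two statements below, there are a $4$-regular problem in $\R^k$ whose solution set $C$ is the closed unit ball, a $t$-wise independent factor of white noise $(\xi_n)$ with distribution $\nu$, and a point $x_0$ for which the statement holds.
\begin{itemize}
\item[(a)] There are integers $n_1<n_2<\cdots$ such that, with positive probability,
$$d(X_{n_j},C)\ge j\,\varepsilon_{n_j}\,n_j^{-\gamma}\qquad\text{for every }j\ge1.$$
\item[(b)] With positive probability, $d(X_n,C)\ge n^{-5\gamma}$ for every large $n$.
\end{itemize}
\end{mtheorem}

Item (b) shows that the slowness need not be confined to a subsequence. We do not claim that its exponent is optimal. Item (a) is matched by the next theorem.

\begin{mtheorem}
\label{th:upper}
Let $k,t\ge2$ and $\alpha\in(0,2)$. Consider a $\kappa$-regular problem in $\R^k$ and an ergodic stationary $t$-wise independent noise with distribution $\nu$. Then, for every $x_0\in\R^k$, the sequence $n^{\gamma}d(X_n,C)$ is bounded in probability, and almost surely
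$$
d(X_n,C)=O\big(n^{-\gamma}(\log n)^{4/(k-1)}\big).
$$
\end{mtheorem}

Thus, for $\alpha=1$, the bound in probability is optimal and the almost sure bound is optimal up to the logarithm. The limit $X$ of $(X_n)$ satisfies $d(X_n,C)\le\norm{X_n-X}\le2d(X_n,C)$ by \eqref{eq:fejer} below, so the same rates describe $\norm{X_n-X}$.

\begin{remark}
\label{rm:ball}
Suppose that $\alpha=1$, $C$ is the unit ball and the problem is $\kappa$-regular. Fix a unit vector $u$. If $u\in\partial C_i$, then $C_i\subset\{x\colon\inner xu\le1\}$, so $P_{C_i}((1+h)u)=u$ for all $h>0$. Otherwise $(1+h)u\in C_i$ for small $h$. Dividing \eqref{eq:reg} by $h^2$ and letting $h\to0$, we get $\nu(i\colon u\in\partial C_i)\ge1/\kappa$.

Hence white noise solves the problems of Theorem \ref{th:lower} exactly, in at most $4$ steps on average. Also, $\PP(X_1\in C)\ge1/4$ for every noise, so ``positive probability'' cannot be replaced there by ``probability one''.
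\end{remark}

\subsection{Random iterations over an arbitrary ergodic system}
The convergence theorem of \cite{MM} is proved for random iterations over an ergodic measure-preserving system $(\Omega,\mathscr F,\PP,\theta)$. This is the case $I=\Omega$, $\nu=\PP$ and $\xi_n=\theta^n$. In this generality linear regularity gives no rate, however good the mixing properties of $\theta$ are.

\begin{mtheorem}
\label{th:norate}
Let $\theta$ be an invertible ergodic measure-preserving transformation of a non-atomic standard probability space. Let $\alpha=1$ and let $(\varepsilon_n)$ be positive numbers tending to $0$. Then there are a $4$-regular family $\{C_\omega\}_{\omega\in\Omega}$ in $\R^2$, whose solution set $C$ is the closed unit disc, and a point $x_0$ such that, with positive probability, $d(X_n,C)\ge\varepsilon_n$ for every large $n$.
\end{mtheorem}

\section{Applications}
\label{sc:app}

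\subsection{Randomized proximal point algorithm}
Given maximal monotone operators $T_i$, the algorithm proposed in \cite{MM} replaces $P_{C_i}$ in \eqref{eq:alg} by the resolvent $J_{\lambda T_i}$. It converges to the set $Z$ of almost surely common zeros, provided $Z\neq\emptyset$. The analogue of \eqref{eq:reg} is the error bound
$$
d(x,Z)^2\le\kappa\int\norm{x-J_{\lambda T_i}(x)}^2\,d\nu(i),
$$
which yields \eqref{eq:white}, with $Z$ in place of $C$, for white noise. If $T_i$ is the normal cone of $C_i$, then $J_{\lambda T_i}=P_{C_i}$ for every $\lambda>0$. Therefore, for $\alpha=1$, the lower bounds of Theorems \ref{th:lower} and \ref{th:norate} apply to this algorithm, for every proximal parameter and in spite of the error bound. We do not claim Theorem \ref{th:upper} for general resolvents.

\subsection{Markovian randomized projection algorithm}
\label{sbs:markov}
In our examples the remote past of the noise says precisely where the present set will spare a cap. A standard blocking argument shows that some information of this kind is needed. We write $\norm{\mu-\nu}_{TV}=\sup_A|\mu(A)-\nu(A)|$.

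\begin{proposition}
\label{pr:markov}
Let $I$ be a standard Borel space and $(\xi_n)_{n\in\Z}$ an ergodic stationary noise with distribution $\nu$. Let $\nu_g$ be the conditional distribution of $\xi_g$ given $(\xi_n)_{n<0}$, and assume that $\norm{\nu_g-\nu}_{TV}\to0$ in probability as $g\to\infty$. Then, for every $\kappa$-regular problem, every $\alpha\in(0,2)$ and every $x_0$, almost surely $d(X_n,C)\to0$ geometrically.
\end{proposition}

This covers absolutely regular noise, and in particular stationary aperiodic Harris recurrent Markov chains. So the noise in Theorem \ref{th:lower} cannot be taken in these classes.

\begin{remark}
\label{rm:finite}
Nor can $I$ be finite. In that case, for some $L$, the blocks of $L$ consecutive steps that use every index of positive mass have positive frequency. By \eqref{eq:reg}, \eqref{eq:fejer} and \eqref{eq:path}, each such block reduces $d(X_n,C)$ by a fixed factor.
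\end{remark}

\section{Proofs}
\label{sc:proofs}
We begin with two inequalities and with the ingredients of the examples. Then we prove Theorems \ref{th:lower} and \ref{th:norate}, Theorem \ref{th:upper} and Proposition \ref{pr:markov}, in this order.

Put $\Delta_n=\norm{X_{n+1}-X_n}=\alpha\, d(X_n,C_{\xi_n})$ and $\bar\alpha=\min\{\alpha,1\}$. The usual inequality for relaxed projections \cite{Bauschke} reads
\begin{equation}
\label{eq:fejer}
\norm{X_{n+1}-y}^2\le\norm{X_n-y}^2-\frac{2-\alpha}{\alpha}\Delta_n^2\qquad\text{for every }y\in C.
\end{equation}
In particular, $d(X_n,C)$ is non-increasing. By the triangle inequality,
\begin{equation}
\label{eq:path}
\bar\alpha\, d(X_m,C_{\xi_n})\le\Delta_m+\dots+\Delta_n\qquad\text{for }m\le n.
\end{equation}

\subsection{Long runs of $t$-wise independent bits}
Sharper forms of the next lemma are due to Peled, Yadin and Yehudayoff \cite{PYY}, see also \cite{BGP}. We include a short proof of what we need.

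\begin{lemma}
\label{lm:runs}
For every $t\ge2$ there is $K_t\geq t$ with the following property. If $0<p\le1/2$ and $L$ is an integer with $pL\ge K_t$, then there are $L$ random bits, $t$-wise independent and each of mean $p$, which are all equal to $1$ with probability at least $p^{q+1}/(K_tL^{q})$.
\end{lemma}

\begin{proof}
Here $K$ denotes constants depending only on $t$. Let $S$ be binomial with parameters $(L,p)$ and variance $\sigma^2$. Among the distributions on $\{0,\dots,L\}$ with the same first $t$ moments as $S$, take one that gives the largest mass $\mu$ to the point $L$. Draw the number of ones from it and place them uniformly at random. Any $i\le t$ prescribed bits are then all equal to $1$ with probability $p^i$, because this probability depends only on the $i$-th factorial moment. Hence the bits are $t$-wise independent, and it remains to bound $\mu$.

By linear programming duality, $\mu=\E f(S)$ for a polynomial $f$ of degree at most $t$ with $f\ge0$ on $\{0,\dots,L\}$ and $f(L)\ge1$. Write $f(s)=\sum_{i\le t}c_i((s-pL)/\sigma)^i$. If $pL$ is large enough in terms of $t$, then
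$$\max_i|c_i|\le K\,\E|f(S)|=K\mu .$$
Otherwise, we could normalize the coefficients and pass to a limit with $\sigma\to\infty$. The central limit theorem and Fatou's lemma would then give a non-zero polynomial that vanishes almost surely at a normal variable.

Let $x=(1-p)L/\sigma$ and $x'=pL/\sigma$, so that $1\le x'\le x\le\sqrt{L/p}$ and $x/x'\le1/p$. The terms of degree at most $2q$ contribute at most $K\mu x^{2q}$ to $f(L)$. If $t=2q+1$, then $f(0)\ge0$ gives $c_t\le K\mu/x'$, so the remaining term contributes at most $K\mu x^{2q}/p$. Thus $1\le f(L)\le K\mu L^qp^{-q-1}$.
\end{proof}

\subsection{Two families of convex sets}
\label{sbs:sets}
The first family consists of balls with caps attached. Given positive integers $b_1,b_2,\dots$, let $D_j=\{0,\dots,b_j-1\}^{k-1}$, $s_0=1$ and $s_j=s_{j-1}/(4b_j)$. To a sequence of \emph{digits} $a=(a_j)\in\prod_{j\geq1} D_j$ we associate
$$
y(a)=\sum_{j\ge1}s_ja_j\in\R^{k-1},\qquad z(a)=\frac{(y(a),2)}{\norm{(y(a),2)}}\in\R^k.
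$$
Since $\sum_{j>i}b_js_j\le s_i/3$, we have $y(a)\in[0,1/3]^{k-1}$. Looking at the first digit in which $a$ and $a'$ differ, we also see that $a_j\ne a'_j$ implies $\norm{y(a)-y(a')}\ge2s_j/3$. The map $y\mapsto(y,2)/\norm{(y,2)}$ is bi-Lipschitz on $[0,1/3]^{k-1}$. Hence there is $c_k\in(0,1)$, depending only on $k$, such that, with $\rho_j\eqdef c_ks_j$,
\begin{equation}
\label{eq:sep}
a_j\ne a_j'\quad\Longrightarrow\quad\norm{z(a)-z(a')}>2\rho_j.
\end{equation}
The numbers $h_j\eqdef\rho_j^2/2$ are smaller than $1/2$ and decrease to $0$.

A \emph{pattern} is a family $\eta$ of bits $\eta(j,b)$, with $j\ge1$ and $b\in D_j$. For a unit vector $u$, let $H_\eta(u)$ be the largest $h_j$ for which some $a$ satisfies $\norm{u-z(a)}<\rho_j$ and $\eta(j,a_j)=1$. If there is no such $j$, let $H_\eta(u)=0$. Define
$$
B_\eta\eqdef\{x\in\R^k\colon\inner xu\le1+H_\eta(u)\text{ for every unit vector }u\}.
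$$
This is a closed convex set containing the unit ball. Replacing $H_\eta$ by $\max\{H_\eta,h_m\}$ gives sets that depend on finitely many bits and decrease to $B_\eta$ as $m\to\infty$. Their projections converge to $P_{B_\eta}$, so $(\eta,x)\mapsto P_{B_\eta}(x)$ is measurable.

\begin{lemma}
\label{lm:caps}
{\rm(i)} If $z=z(a)$, then $H_\eta(z)=\max_j h_j\eta(j,a_j)$ and
$$P_{B_\eta}((1+h)z)=(1+\min\{h,H_\eta(z)\})z\qquad\text{for every }h\ge0.$$
{\rm(ii)} Let $\eta$ be a random pattern with $\PP(\eta(j,b)=1)\le p_j$ for all $j$ and $b$. Then, for every $x$ outside the unit ball, $d(x,B_\eta)=\norm x-1$ with probability at least $1-\sum_jp_j$.
\end{lemma}

\begin{proof}
The formula for $H_\eta(z)$ follows from \eqref{eq:sep}. We claim that $(1+H_\eta(z))z\in B_\eta$. This is clear if $H_\eta(z)=0$, so suppose $H_\eta(z)=h_j$. If $\norm{u-z}<\rho_j$, then $H_\eta(u)\ge h_j$. Otherwise $\inner zu\le1-h_j$, and so $\inner{(1+h_j)z}u\le1$. This proves the claim. Since $B_\eta$ also contains $z$ and lies in $\{x\colon\inner xz\le1+H_\eta(z)\}$, item (i) follows.

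For (ii), let $u=x/\norm x$. By \eqref{eq:sep}, all sequences $a$ with $\norm{u-z(a)}<\rho_j$ have the same $j$-th digit. Hence $\PP(H_\eta(u)>0)\le\sum_jp_j$. When $H_\eta(u)=0$, the projection of $x$ onto $B_\eta$ is $u$.
\end{proof}

The second family consists of half-spaces whose projections add numbers.

\begin{lemma}
\label{lm:adder}
Let $\ell=2(k-1)(t+1)$. There are a point $x_0$, disjoint sets $S_1,\dots,S_{k-1}\subset\{1,\dots,\ell\}$ of size $t+1$, and half-spaces $G_l(\zeta)$, for $1\le l\le\ell$, depending continuously on $\zeta\in[-1,1)$, with the following properties. Every $G_l(\zeta)$ contains
$$Q\eqdef(-\infty,1]^{k-1}\times(-\infty,2],$$
and for all $\zeta_1,\dots,\zeta_\ell\in[-1,1)$,
$$
P_{G_\ell(\zeta_\ell)}\circ\dots\circ P_{G_1(\zeta_1)}(x_0)=\Big(\sum_{l\in S_1}\zeta_l,\ \dots,\sum_{l\in S_{k-1}}\zeta_l,\ 2\Big).
$$
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_k$ be the canonical basis and $W=2^{t+1}$. Label the odd numbers $l<\ell$, in increasing order, by the pairs $(i,r)$ with $1\le i<k$ and $0\le r\le t$, in lexicographic order. Let $S_i$ consist of those whose first label is $i$. For odd $l$ with label $(i,r)$, put $v_l=e_i+e_k$ and $w_l(\zeta)=2^{t+1-r}\zeta$. For even $l$, put $v_l=e_k$ and $w_l(\zeta)=0$. Define
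$$
g_\ell=2e_k,\qquad g_{l-1}=g_l+2Wv_l,\qquad G_l(\zeta)=\{x\colon\inner{x-g_l}{v_l}\le w_l(\zeta)\},
$$
and $x_0=g_0$. For $x\in Q$, the product $\inner{x-g_l}{v_l}$ is at most $0$ if $l$ is even, and at most $1-2W\le-W$ if $l$ is odd. Hence $Q\subset G_l(\zeta)$.

Let $l$ be odd with label $(i,r)$, and write $w=w_l(\zeta_l)$. Consider a point $g_{l-1}+\delta$ with $\delta_k=0$ and $\norm\delta_\infty\le W$. It lies outside $G_l(\zeta_l)$, since $4W+\delta_i>w$, and its projection is $g_l+\delta+\frac12(w-\delta_i)v_l$. The last coordinate of this point exceeds that of $g_{l+1}$ by $2W+\frac12(w-\delta_i)>0$. So the next projection gives $g_{l+1}+\delta'$, where $\delta'$ is $\delta$ with $\delta_i$ replaced by $(\delta_i+w)/2$. Again $\delta'_k=0$ and $\norm{\delta'}_\infty\le W$.

We start with $\delta=0$. At the end, the number $w$ with label $(i,r)$ has weight $2^{-(t+1-r)}$ in the $i$-th coordinate, which gives the formula.
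\end{proof}

\subsection{Proofs of Theorems \ref{th:lower} and \ref{th:norate}}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $K_t\le n_1<n_2<\cdots$ be integers, to be chosen at the end. Put $p_j=2^{-j-1}$ and $L_j=2^{j+2}n_j$, and let $b_j$ be the least positive integer with
\begin{equation}
\label{eq:bj}
b_j^{k-1}\ge(j+2)\,K_t\,(2L_j)^q\,p_j^{-q-1}.
\end{equation}
We use Section \ref{sbs:sets} with these $b_j$. We have $4b_j\le K^jn_j^{\gamma/2}$, where $K$ depends only on $k$ and $t$. After enlarging $K$, this gives
\begin{equation}
\label{eq:hj}
h_j\ge K^{-j^2}(n_1\cdots n_j)^{-\gamma}.
\end{equation}

\emph{The patterns.} For each $j$ we partition $\Z$ at random into intervals, as follows. Give the integers independent uniform labels. Accept an integer if no integer with a smaller label and at distance less than $L_j$ is accepted. This recursion is almost surely well defined: the expected number of chains of $m$ such steps with decreasing labels, from a given integer, is at most $(2L_j)^m/m!$. The accepted integers are the left endpoints of the intervals. The lengths lie between $L_j$ and $2L_j$, and a given integer is accepted with probability at most $1/L_j$.

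For each $j$, each interval $J$ of the $j$-th partition and each $b\in D_j$, draw the bits $(\eta_n(j,b))_{n\in J}$ according to Lemma \ref{lm:runs} with $p=p_j$. Given the partitions, all these draws are independent. This defines a pattern $\eta_n$ for every $n\in\Z$. Given the partitions, all the bits at any $t$ distinct times are independent, with means $p_j$. Hence $(\eta_n)$ is $t$-wise independent.

Let $a_j(n)$ be the first $b\in D_j$, in a fixed order, whose bits are all equal to $1$ on the interval of the $j$-th partition that contains $n$. If there is none, let $a_j(n)=0$. We call $a(n)=(a_j(n))_j$ the \emph{target} at time $n$. By \eqref{eq:bj}, such a digit $b$ fails to exist with probability at most $e^{-j-2}$. The interval containing $0$ fails to contain $n_j$ with probability at most $n_j/L_j=2^{-j-2}$. Summing over $j$, we see that the event
$$
E_1\eqdef\{\eta_n(j,a_j(0))=1\text{ for every $j\geq1$ and every }0\le n\le n_j\}
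$$
has probability at least $1/2$.

\emph{The noise.} Independently of the above, take two independent i.i.d. sequences $(\tau_n)$ and $(\zeta_n)$. The \emph{type} $\tau_n$ equals $0$ with probability $1/2$, and each of $1,\dots,\ell$ with probability $1/(2\ell)$. The \emph{mark} $\zeta_n$ is uniform on $[-1,1)$.

We now alter some marks. Suppose that $(\tau_n,\dots,\tau_{n+\ell-1})=(1,\dots,\ell)$, and note that two occurrences of this word cannot overlap. For each $i<k$, replace the last of the $t+1$ marks $\zeta_{n+l-1}$, $l\in S_i$, by the unique number in $[-1,1)$ for which
\begin{equation}
\label{eq:share}
\sum_{l\in S_i}\zeta_{n+l-1}\equiv y_i(a(n))\pmod 2.
\end{equation}
Whatever the right-hand side is, any $t$ of these $t+1$ marks are independent and uniform. So, given the types, the partitions and the patterns, any $t$ marks are independent and uniform. It follows that
$$\xi_n\eqdef(\tau_n,\zeta_n,\eta_n)$$
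is a $t$-wise independent sequence. It is a factor of white noise, because the construction commutes with translations and the bits on an interval can be generated from uniform variables attached to its left endpoint. Let $\nu$ be the distribution of $\xi_0$.

\emph{The problem.} Let $C_{(\tau,\zeta,\eta)}$ be $B_\eta$ if $\tau=0$, and $G_\tau(\zeta)$ otherwise. All these sets contain the unit ball. Since $\sum_jp_j=1/2$, Lemma \ref{lm:caps}(ii) shows that a point $x$ outside the ball satisfies $d(x,C_{\xi_0})=\norm x-1$ with probability at least $1/4$. Thus $C$ is the unit ball and the problem is $4$-regular. We take $x_0$ from Lemma \ref{lm:adder}.

\emph{The slow event.} Let $E_2$ be the event that $(\tau_0,\dots,\tau_{\ell-1})=(1,\dots,\ell)$ and that, for $n=0$ and each $i<k$, the $t$ unaltered marks in \eqref{eq:share} have their sum in $[-1/2,1/2]$. It has positive probability and is independent of $E_1$, so $\PP(E_1\cap E_2)>0$.

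Suppose that $E_1\cap E_2$ occurs, and write $y=y(a(0))$ and $z=z(a(0))$. Since $0\le y_i\le1/3$, the congruences \eqref{eq:share} for $n=0$ are equalities. By Lemma \ref{lm:adder}, $X_\ell=(y,2)$, which is $(1+h)z$ for some $h\ge1$. The segment from $z$ to $(y,2)$ lies in $Q$, so the steps with $\tau_n\ne0$ do not move its points. The steps with $\tau_n=0$ act on it as in Lemma \ref{lm:caps}(i), and $H_{\eta_n}(z)\ge h_j$ for $0\le n\le n_j$. Since $d(X_n,C)$ is non-increasing, we conclude that
\begin{equation}
\label{eq:slow}
d(X_n,C)\ge h_j\qquad\text{for every $j\geq 1$ and every }n\le n_j.
\end{equation}

For (a), choose the $n_j$ recursively so that $j\varepsilon_{n_j}\le K^{-j^2}(n_1\cdots n_{j-1})^{-\gamma}$, and combine \eqref{eq:hj} with \eqref{eq:slow}. For (b), take $n_j=n_{j-1}^2$ for $j\geq2$. Then $n_1\cdots n_j\le n_j^2=n_{j-1}^4$. Hence $d(X_n,C)\ge K^{-j^2}n^{-4\gamma}$ for $n_{j-1}\le n\le n_j$. Finally, $K^{j^2}\le n_{j-1}^\gamma$ for large $j$.
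\end{proof}

\begin{proof}[Proof of Theorem \ref{th:norate}]
We use Section \ref{sbs:sets} with $k=2$ and $b_j=2^{j+2}$. Choose $n_1<n_2<\cdots$ such that $\varepsilon_n\le h_{j+1}$ for $n>n_j$.

By Rokhlin's lemma there is a tower of height $2^{j+3}n_j$ whose complement has measure at most $2^{-j-3}$. Cut the tower into $b_j$ columns of equal measure, and its complement into $b_j$ sets of equal measure. This gives a uniformly distributed map $a_j\colon\Omega\to D_j$ which is constant along $\omega,\dots,\theta^{n_j}(\omega)$, except for $\omega$ in a set of measure at most $2^{-j-2}$. The set $E$ of the points that are exceptional for no $j$ has measure at least $3/4$. Let $\eta(\omega)$ be the pattern whose bit $(j,b)$ equals $1$ exactly when $b=a_j(\omega)$.

Again by Rokhlin's lemma, take a set $U$ with $U\cap\theta(U)=\emptyset$ and $1/3<\PP(U)\le1/2$. Put $x_0=(0,4)$ and $x_\omega=(y(a(\omega)),2)$. For $\omega\notin U$, let $C_\omega=B_{\eta(\omega)}$. For $\omega\in U$, let
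$$C_\omega=\{x\colon\inner{x-x_\omega}{x_0-x_\omega}\le0\}.$$
This half-plane contains the disc of radius $3/2$ about $0$, because $4-y^2\ge\frac32\sqrt{4+y^2}$ for $0\le y\le1/3$. By Lemma \ref{lm:caps}(ii), a point $x$ outside the unit disc satisfies $d(x,C_\omega)=\norm x-1$ with probability at least $1-1/2-1/4$. So $C$ is the unit disc and the family is $4$-regular.

Let $\omega\in U\cap E$, a set of positive measure. Then $X_1=x_\omega$. Since $\theta(\omega)\notin U$, the point $X_2$ lies on the ray through $z(a(\omega))$ and has norm at most $3/2$. From then on the half-planes do not move the iterates, and Lemma \ref{lm:caps}(i) gives \eqref{eq:slow}. Therefore $d(X_n,C)\ge h_{j+1}\ge\varepsilon_n$ whenever $n_j<n\le n_{j+1}$.
\end{prof}

\subsection{Proof of Theorem \ref{th:upper}}
After a translation, $0$ lies in the relative interior of $C$. Let $V$ be the linear span of $C$, and take $\rho>0$ such that $C$ contains the ball of $V$ with centre $0$ and radius $\rho$. Fix $r>\norm{x_0}$. By \eqref{eq:fejer}, all iterates lie in the closed ball $B$ of $\R^k$ with centre $0$ and radius $r$.

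Put $\delta=(32\kappa)^{-1/2}$. From now on, $K$ denotes constants that may depend on the problem, the noise, $t$, $\alpha$ and $x_0$, but not on $h$ or $n$. The first two lemmas provide sets of indices that detect points far from $C$ and points far from $V$, respectively.

\begin{lemma}
\label{lm:tests}
For every $h\in(0,r]$ there is a family $\mathcal A_h$ of at most $K(r/h)^{(k-1)/2}$ measurable subsets of $I$, each of measure at least $\delta^2$, with the following property. For every $x\in B$ with $h\le d(x,C)\le2h$, there is $A\in\mathcal A_h$ such that $d(x,C_i)\ge\delta h$ for all $i\in A$.
\end{lemma}

\begin{proof}
Let $D=C\cap B$, and note that $P_D=P_C$ on $B$. Following Dudley \cite{Dudley}, put $\epsilon=\sqrt{rh}/2$ and take an $\epsilon$-net $S$ of the sphere of radius $2r$ about $0$, with at most $K(r/h)^{(k-1)/2}$ points. For $s\in S$, let $\bar s=P_D(s)$ and $u_s=(s-\bar s)/\norm{s-\bar s}$, and define the cap
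$$
\Gamma_s=\{y\in B\colon\inner{y-\bar s}{u_s}\ge h/2,\ d(y,C)\le2h\}.
$$
It is compact and convex, and $h/2\le d(y,C)\le2h$ on it.

We claim that every $x$ as in the statement lies in some cap. Let $\bar x=P_D(x)$ and $u=(x-\bar x)/\norm{x-\bar x}$. The ray from $\bar x$ in the direction $u$ meets the sphere at a point $s'$ with $P_D(s')=\bar x$. Take $s\in S$ with $\norm{s-s'}\le\epsilon$. The maps $P_D$ and $\mathrm{Id}-P_D$ are non-expansive, and $s$ and $s'$ are at distance at least $r$ from $D$. Hence $\norm{\bar s-\bar x}\le\epsilon$ and $\norm{u_s-u}\le\epsilon/r$. Since $\inner{\bar x-\bar s}u\ge0$, we obtain
$$
\inner{x-\bar s}{u_s}\ge d(x,C)\inner u{u_s}+\inner{\bar x-\bar s}{u_s-u}
\ge h\Big(1-\frac{\epsilon^2}{2r^2}\Big)-\frac{\epsilon^2}r\ge\frac h2,
$$
which proves the claim.

Fix a non-empty cap $\Gamma=\Gamma_s$. For $y\in\Gamma$, put $A_y=\{i\colon d(y,C_i)\ge2\delta h\}$. As $d(y,C_i)\le2h$ for every $i$, condition \eqref{eq:reg} gives
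$$8\delta^2h^2=\frac{h^2}{4\kappa}\le4\delta^2h^2+4h^2\nu(A_y).$$
So $\nu(A_y)\ge\delta^2$.

By John's ellipsoid theorem, the affine hull of $\Gamma$ has a Euclidean metric in which $\Gamma$ contains a ball of radius $1$ and lies in a ball of radius $k$. Let $\lambda=\delta/2$, and let $Y_s\subset\Gamma$ be a $\lambda$-net in this metric with at most $(1+2k/\lambda)^k$ points. For $x\in\Gamma$, the set $(1-\lambda)x+\lambda\Gamma$ is contained in $\Gamma$ and contains a ball of radius $\lambda$. It therefore contains a point $y=(1-\lambda)x+\lambda x'$ of $Y_s$, with $x'\in\Gamma$. By convexity of the distance function,
$$
d(y,C_i)\le d(x,C_i)+\lambda\, d(x',C_i)\le d(x,C_i)+\delta h .
$$
Thus $d(x,C_i)\ge\delta h$ for $i\in A_y$. We take $\mathcal A_h=\{A_y\colon y\in Y_s,\ s\in S\}$.
\end{proof}

\begin{lemma}
\label{lm:normal}
There is a finite family $\mathcal N$ of subsets of $I$ of positive measure with the following property. For every $x\notin V$ there is $A\in\mathcal N$ such that $d(x,C_i)\ge\delta\, d(x,V)$ for all $i\in A$.
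\end{lemma}

\begin{proof}
Let $\widehat C_i$ be the closed cone generated by $C_i$. It is convex and contains $V$, so it is invariant under translations by $V$. If $w$ is the component of $x$ orthogonal to $V$, then $d(x,C_i)\ge d(w,\widehat C_i)$.

For a unit vector $w_0\perp V$ and $s>0$ we have $d(sw_0,C)=s$, while $d(sw_0,C_i)/s$ is at most $1$ and tends to $d(w_0,\widehat C_i)$ as $s\to0$. Hence \eqref{eq:reg} gives $\int d(w_0,\widehat C_i)^2\,d\nu\ge1/\kappa>4\delta^2$. So the set $\{i\colon d(w_0,\widehat C_i)\ge2\delta\}$ has positive measure. Let $\mathcal N$ consist of these sets, for $w_0$ in a finite $\delta$-net of the unit sphere of $V^\perp$. The lemma follows because $d(\cdot,\widehat C_i)$ is $1$-Lipschitz and positively homogeneous.
\end{proof}

Given an integer $L\geq1$, we call a time $n$ \emph{complete} if $\xi_n,\dots,\xi_{n+L-1}$ visit every set of $\mathcal N$. By ergodicity, we can fix $L$ so that
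\begin{equation}
\label{eq:complete}
\PP(0\text{ is not complete})<\delta^2/2 .
\end{equation}
We call an interval of times \emph{$h$-good} if, for every $A\in\mathcal A_h$, it contains a complete time $n$ with $\xi_n\in A$.

\begin{lemma}
\label{lm:halving}
There is an integer $M\geq1$ such that the following holds for all $h\in(0,r]$ and $m<m'$. If $d(X_m,C)\le2h$ and $[m,m')$ contains $M$ disjoint $h$-good intervals, then $d(X_{m'},C)\le h$.
\end{lemma}

\begin{proof}
Write $X_n=v_n+w_n$ with $v_n\in V$ and $w_n\perp V$, and put $\Lambda_n=\Delta_n+\dots+\Delta_{n+L-1}$. Inequality \eqref{eq:fejer} with $y=P_C(X_m)$ gives
\begin{equation}
\label{eq:energy}
\sum_{n\ge m}\Lambda_n^2\le L^2\sum_{n\ge m}\Delta_n^2\le Kh^2 .
\end{equation}

Next, we use at scale $h$ the classical length estimate for Fej\'er monotone sequences \cite{Bauschke}. By convexity, $C$ contains the ball of $V$ with centre $c=(1-h/r)P_C(X_m)$ and radius $\rho'=\rho h/r$. Moreover, $\norm{X_m-c}\le3h$. Apply \eqref{eq:fejer} to $y=c-\rho'e$, where $e$ is the unit vector in the direction of $v_{n+1}-v_n$, or $e=0$ if $v_{n+1}=v_n$. We get $2\rho'\norm{v_{n+1}-v_n}\le\norm{X_n-c}^2-\norm{X_{n+1}-c}^2$, and so
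\begin{equation}
\label{eq:length}
\sum_{n\ge m}\norm{v_{n+1}-v_n}\le\frac{9r}{2\rho}\,h .
\end{equation}

Assume that $d(X_{m'},C)>h$, so that $h<d(X_n,C)\le2h$ for $m\le n\le m'$. Consider an $h$-good interval $J\subset[m,m')$ and let $a$ be its first complete time. By Lemma \ref{lm:tests} applied to $X_a$, there is a complete time $b\ge a$ in $J$ with $d(X_a,C_{\xi_b})\ge\delta h$. At every complete time $n$, Lemma \ref{lm:normal} and \eqref{eq:path} give $\bar\alpha\delta\norm{w_n}\le\Lambda_n$. Therefore,
$$
\delta h\le\norm{v_a-v_b}+\norm{w_a}+\norm{w_b}+\frac{\Delta_b}{\alpha}
\le\norm{v_a-v_b}+\frac{3\max\{\Lambda_a,\Lambda_b\}}{\bar\alpha\delta}.
$$
So either $(v_n)$ travels a length of at least $\delta h/2$ during $J$, or $\Lambda_n\ge\bar\alpha\delta^2h/6$ for some $n\in J$. By \eqref{eq:energy} and \eqref{eq:length}, the number of disjoint intervals with one of these properties is bounded by a constant. We take $M$ larger than that constant.
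\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\beta=2^{1/(4qM)}$ and $J_s=[\beta^s,\beta^{s+1})\cap\Z$. The interval $J_s$ is $h$-good if both of the following hold:
\begin{itemize}
\item[(i)] for every $A\in\mathcal A_h$, more than $\delta^2|J_s|/2$ times $n\in J_s$ satisfy $\xi_n\in A$;
\item[(ii)] at most $\delta^2|J_s|/2$ times in $J_s$ are not complete.
\end{itemize}
Condition (ii) does not depend on $h$. By Birkhoff's ergodic theorem and \eqref{eq:complete}, almost surely it holds for every large $s$.

The number of visits to a set $A$ during $J_s$ has the same central moment of order $2q$ as for white noise, and this moment is at most $K|J_s|^q$. By Markov's inequality and Lemma \ref{lm:tests}, for large $s$ and all $h\in(0,r]$,
\begin{equation}
\label{eq:fail}
\PP(\text{(i) fails})\le K(r/h)^{(k-1)/2}\beta^{-qs}.
\end{equation}

Let $\Omega_n$ be the event that (ii) holds for every $s\ge\frac12\log_\beta n-M-1$. Almost surely, $\Omega_n$ occurs for every large $n$. Fix a large $n$ and a number $h$ with $rn^{-\gamma}\le h\le r$. Put $S=\lfloor\log_\beta n\rfloor$ and $N=\lfloor\log_2(r/h)\rfloor$. For $0\le j\le N$, let \emph{stage} $j$ consist of the $M$ intervals $J_s$ with
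$$S-(j+1)M\le s<S-jM.$$
Since $\gamma\le2q$, we have $NM\le\frac12\log_\beta n$. So, on $\Omega_n$, all these intervals satisfy (ii).

The stages occur in the order $N,N-1,\dots,0$ and end by time $n$. Also, $d(x_0,C)\le r\le2^{N+1}h$. If, for every $j$, all intervals of stage $j$ are $2^jh$-good, then repeated use of Lemma \ref{lm:halving} gives $d(X_n,C)\le h$. In stage $j$ we have $\beta^{-qs}\le K2^{j/4}n^{-q}$. Thus \eqref{eq:fail} yields
$$
\PP\big(\Omega_n\cap\{d(X_n,C)>h\}\big)\le K\sum_{j\ge0}\Big(\frac r{2^jh}\Big)^{(k-1)/2}2^{j/4}n^{-q}\le K\Big(\frac rh\Big)^{(k-1)/2}n^{-q},
$$
where the series converges because $k\ge2$.

Taking $h=Rrn^{-\gamma}$ with $1\le R\le n^\gamma$, the right-hand side becomes $KR^{-(k-1)/2}$. Since $\PP(\Omega_n)\to1$, the sequence $n^\gamma d(X_n,C)$ is bounded in probability. For $n=2^m$ and $R=m^{4/(k-1)}$, the bound is $Km^{-2}$. The Borel--Cantelli lemma gives the almost sure estimate along the powers of $2$, and the monotonicity of $d(X_n,C)$ extends it to all $n$.
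\end{proof}

\subsection{Proof of Proposition \ref{pr:markov}}
For $x\in\R^k$, let $A(x)=\{i\colon 2\kappa\, d(x,C_i)^2\ge d(x,C)^2\}$. Since $d(x,C_i)\le d(x,C)$, condition \eqref{eq:reg} gives $\nu(A(x))\ge1/(2\kappa)$.

Choose $g\geq0$ such that the event $F_0=\{\norm{\nu_g-\nu}_{TV}\le1/(4\kappa)\}$ has positive probability, and let $F_m$ be its translate by $m$ units of time. Let $\mathscr F_m$ be the $\sigma$-algebra generated by $(\xi_n)_{n<m}$, and put $E_m=\{\xi_{m+g}\in A(X_m)\}$. As $X_m$ is $\mathscr F_m$-measurable, $\PP(E_m\mid\mathscr F_m)\ge1/(4\kappa)$ on $F_m$.

Along each residue class modulo $g+1$, the variables $1_{E_m}-\PP(E_m\mid\mathscr F_m)$ are bounded martingale differences, so their averages tend to $0$ almost surely. Together with Birkhoff's theorem for the events $F_m$, this shows that almost surely the times $m$ at which $E_m$ occurs have positive lower density. On $E_m$, inequalities \eqref{eq:path} and \eqref{eq:fejer} and the Cauchy--Schwarz inequality give
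$$
d(X_{m+g+1},C)^2\le\Big(1-\frac{(2-\alpha)\bar\alpha^2}{2\alpha\kappa(g+1)}\Big)d(X_m,C)^2 .
$$
Keeping one in every $g+1$ of these times, and using that $d(X_n,C)$ is non-increasing, we obtain the geometric decay. \qed

\end{document}
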